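# Universality of two-site population Lloyd iteration on smooth convex bodies in dimension at least three

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n\ge3$. Attach a continuous path on the equator of $\mathbb S^{n-1}$, in any Borel manner, to each antipodal start in a certain thin belt. We construct a smooth, centrally symmetric, positively curved body, as close to the ball as desired, on which exact two-site Lloyd iteration for the uniform law follows almost every one of these paths. The error tends to zero, and one change of time serves all starts. Almost every other start, antipodal or not, follows one of the same paths. Consequently, already in $\mathbb R^3$, the iteration can converge almost surely to global minimizers while infinitely many basins have positive measure in every open set of starts. On other bodies it traces Brownian motion, or almost every two orbits form a Li–Yorke pair. The exceptional null set cannot be removed. The dimension cannot be lowered, since on a centrally symmetric planar convex body every two-site orbit converges.

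## 1 The question and the result

Let $X$ be uniform on a convex body $K=-K\subset\mathbb R^n$. A *start* is an ordered pair of distinct interior points. The set $\mathcal P$ of starts carries Lebesgue measure. Ordinary Lloyd iteration cuts $K$ along the bisector of the sites and replaces them by the centroids of the two pieces. The equal-mass rule first translates the cut until the pieces have equal volume. We regard the $j$th iterate $Y_j$ of a start $Y$ as an unordered pair and use the Hausdorff distance $d_H$. The *basin* of a pair is the set of starts converging to it.

The manuscript [11] constructs, for each $n\ge3$, a smooth body on which one orbit follows a chosen nonconvergent path. We ask how many orbits can be prescribed at once, and how independently. It turns out that almost all of them can be, with no relation between different orbits except measurability.

Identify $N=\mathbb S^{n-2}$ with the equator of $\mathbb S^{n-1}$. Put $Q=N\times(\mathbb R/\mathbb Z)$, with the product metric and normalized volume. We call the coordinates of $q=(\xi,\theta)$ its *longitude* $\operatorname{pr}q=\xi$ and its *phase*. For small $\kappa>0$ and $0\le\theta<1$, the *seed* of $q$ is the start $(y_q,-y_q)$, where
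$$y_q=\tfrac14(\xi\sin r,\cos r),\qquad r=\tfrac12e^{\kappa\theta}.$$
The axes of the seeds fill a belt, which will be exactly one Lloyd step wide.

Given $c>0$, write $[w]=\{-cw,cw\}$ for $w\in N$. A *clock* is a sequence $0=s_0\le s_1\le\cdots$ tending to infinity. An orbit *follows* a path $\gamma:[0,\infty)\to N$ if
$$\max_{s_j\le t\le s_{j+1}}d_H\big(Y_j,[\gamma(t)]\big)\longrightarrow0. \tag{1}$$
Its cluster set then consists of the pairs $[w]$ for which $w$ is a limit point of $\gamma$ at infinity. An *isotopy* is a smooth family of diffeomorphisms starting at the identity.

**Theorem 1 (Prescribed paths).** *Let $n\ge3$, $M\in\mathbb N$ and $\varepsilon>0$. There is $\kappa>0$ with the following property. Let $\gamma_q:[0,\infty)\to N$, $q\in Q$, be continuous paths such that $q\mapsto\gamma_q(t)$ is Borel for each $t$. Then there are a radius $c>0$, a clock and a convex body $K=-K$ for which the statements below hold under either rule. The body has $C^\infty$ boundary, positive principal curvatures, and radial function within $\varepsilon$ of $1$ in $C^M$.*

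*(a) The pairs $[w]$, $w\in N$, are exactly the global minimizers of the two-site squared error.*

*(b) There are an open set $\Omega\subset\mathcal P$ of full measure, a $C^1$ submersion $\Lambda:\Omega\to Q$ sending the seed of each $q$ to $q$, and a null set $E\subset Q$, such that the orbit of $Y$ follows $\gamma_{\Lambda(Y)}$ whenever $\Lambda(Y)\notin E$. This covers almost every start.*

*(c) If $\gamma_q(t)=\operatorname{pr}\Phi_t(q)$ for an isotopy $(\Phi_t)_{t\ge0}$ of $Q$, one can take $E=\varnothing$.*

Part (c) includes every smooth flow on $N$. For $n=3$ it also includes the longitude of every smooth flow on the two-torus.

**Corollary 2.** *Fix $n\ge3$, $M$ and $\varepsilon$. Each of the following holds, for both rules, on some body as in Theorem 1.*

*(i) Given a sequence $(w_i)$ in $N$, almost every start converges to one of the optimal pairs $[w_i]$. Each of their basins has positive measure in every nonempty open subset of $\mathcal P$.*

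*(ii) Given a Borel probability law on continuous paths in $N$, such as Brownian motion, the orbit of the seed of a uniformly random $q$ almost surely follows a random path with that law.*

*(iii) Almost every two starts satisfy $\liminf d_H(Y_j,Y_j')=0$ and $\limsup d_H(Y_j,Y_j')=\sqrt2\,c$.*

*(iv) Given a smoothly embedded closed $(n-2)$-disc $D\subset Q$ and a $G_{\delta\sigma}$ set $A\subset D$, the orbit of the seed of $q\in D$ fails to converge exactly when $q\in A$.*

*(v) Every nonempty compact connected set of optimal pairs is the cluster set of some orbit.*

The next theorem marks the limits of these statements.

**Theorem 3.** *Consider either rule for the uniform law on any centrally symmetric convex body in $\mathbb R^n$.*

*(a) The nonconvergent starts form a $G_{\delta\sigma}$ set.*

*(b) If the basins of two distinct pairs are both dense in an open set $U\subset\mathcal P$, the nonconvergent starts are residual in $U$.*

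*(c) If $n=2$, every start converges.*

By (a), the class of sets in Corollary 2(iv) cannot be enlarged. By (b), applied to Corollary 2(i), the null set in Theorem 1 is unavoidable. By (b) and (c), three is the least dimension in which two-site basins on such a body can be intermingled.

Our bodies are specially constructed. We give no bound on how slow the clock is, and we do not claim that the behavior survives perturbation of the body.

### Relation to convergence results

Emelianenko, Ju and Rand [5] show that Lloyd iterates on a bounded convex domain with positive density approach the set of stationary configurations. Portales, Cazelles and Pauwels [12, Thms. 2.3 and 2.5] obtain convergence to a single configuration for globally subanalytic densities with compact convex support. The example in [11] shows that smoothness cannot replace subanalyticity. It is a Lloyd counterpart of the winding descent trajectories in [1]. That example concerns one antipodal orbit, and the planar convergence theorem of [11] concerns antipodal starts. We take the centroid formula and the realization lemma from [11].

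Intermingled basins go back to Alexander, Yorke, You and Kan [2], where they come from chaotic attractors. Chaos and riddling have also been found for gradient descent with large steps [9, 10]. In our examples the error never increases and every cluster point is fixed.

The closest work in method is that of Berger, Gourmelon and Helfter [4]. They realize every diffeomorphism of $(\mathbb R/\mathbb Z)\times N$ isotopic to the identity as a renormalization of a map close to the identity. Section 3 follows their plan: concatenate perturbations, produce phase shears, magnify a small perturbation by conjugacy, and generate a Lie algebra. Their perturbations are arbitrary maps, whereas ours must be gradient steps of one scalar function. We also have to control every intermediate iterate, since otherwise we could not prescribe convergence.

**How the construction arose.** The two-site update is a gradient step on a sphere, but in dimension three its continuous-time analogue cannot give Corollary 2(i). If two basins of a gradient flow on $\mathbb S^2$ were dense near a regular point, a level arc would contain five points with limits $p,p',p,p',p$ in that order. The arc and the three trajectories to $p$ would separate the other two trajectories, which is impossible.

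A discrete orbit has one more coordinate than a flow line, namely its position within a step. This is the phase. The proof stores information in the phase and later converts it into motion along the equator.

## 2 From a potential on the sphere to all starts

Put $H(u)=\mathbb E|u\cdot X|$. Under both rules, an antipodal pair on the unit axis $u$ moves to $\pm\mathbb E[X\operatorname{sign}(u\cdot X)]$. This expectation is the Euclidean gradient of $H$. If $H=ce^f$ on the sphere, homogeneity gives the new axis and sites as
$$T_f(u)=\frac{u+\nabla f(u)}{|u+\nabla f(u)|},\qquad \pm\,ce^{f(u)}\big(u+\nabla f(u)\big), \tag{2}$$
where $\nabla$ is the spherical gradient.

**Lemma 4 (Realization [11, Lem. 2]).** *For every even $f$ near $0$ in $C^\infty(\mathbb S^{n-1})$ there is a smooth, centrally symmetric, positively curved body with $H=ce^f$ on the sphere, for some $c>0$. Its radial function tends smoothly to $1$ as $f\to0$.*

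*Proof.* The cosine transform $\mathcal C$ is a continuous bijection of the Fréchet space of even smooth functions [6], so its inverse is continuous. Define the radial function by $\varrho^{n+1}=\mathcal C^{-1}(e^f)/\mathcal C^{-1}(1)$. Polar integration makes $H$ a constant multiple of $\mathcal C(\varrho^{n+1})$. Positive curvature is an open condition in $C^2$. □

For a general start, write the bisector as $\{u\cdot x=z\}$ with $|u|=1$. Put $p=\mathbb P(u\cdot X>z)$ and $m=\mathbb E[X;\,u\cdot X>z]$. Since $\mathbb EX=0$, we have $u\cdot m>0$, and the ordinary update has sites $m/p$ and $-m/(1-p)$. The new bisector $L(u,z)=(u^+,z^+)$ is given by
$$u^+=\frac m{|m|},\qquad z^+=\frac{|m|}2\Big(\frac1p-\frac1{1-p}\Big). \tag{3}$$

**Lemma 5.** *For every convex body $K=-K$ in dimension $n\ge2$, the function $\varphi_u(z)=(u\cdot u^+)z^+$ satisfies $\varphi_u(0)=0$ and $0<\varphi_u'\le n/(n+1)$.*

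*Proof.* This function is the average of the conditional means of $u\cdot X$ above and below $z$. It vanishes at $0$ by symmetry. Let $\nu$ be the density of $u\cdot X$. The upper mean has derivative $\nu(z)e/p$, where $e=\mathbb E[u\cdot X-z\mid u\cdot X>z]$.

On $[z,\infty)$, compare $\nu(x)$ with the profile $\nu(z)(1-(x-z)/l)_+^{n-1}$ of the same mass $p=\nu(z)l/n$. By Brunn's theorem $\nu^{1/(n-1)}$ is concave on its support, so $\nu$ lies first above and then below this profile. Hence $e\le l/(n+1)$, and the derivative is at most $n/(n+1)$. The lower mean is treated in the same way. □

The next lemma is an instance of the asymptotic phase of a normally attracting manifold [7]. We prove it directly.

**Lemma 6 (Reduction to antipodal starts).** *Suppose the body in Lemma 4 is sufficiently close to the ball. For either rule there is a $C^1$ submersion $\Psi:\mathcal P\to\mathbb S^{n-1}$, with $\Psi(y,-y)=y/|y|$, such that the orbit of $Y$ is asymptotic to the antipodal orbit with initial axis $\Psi(Y)$.*

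*Proof.* The equal-mass cut passes through the origin, so for that rule we take $\Psi=u$. Consider the ordinary rule. The map from starts to bisectors is a submersion, so we may work with $(u,z)$.

First, $L$ is a local diffeomorphism at every hyperplane meeting the interior of $K$. For a variation $(\dot u,\dot z)$ put $\ell(x)=\dot u\cdot x-\dot z$. Integrating over the section of $K$, with area divided by $|K|$, gives $\dot p=\int\ell$ and $\dot m=\int x\ell$. In particular $u\cdot\dot m=z\dot p$. Suppose $DL$ annihilates the variation, and put $h=u\cdot m$. Then $\dot m$ is parallel to $m$, so $\dot m=(z\dot p/h)m$, and (3) gives
$$0=\dot z^+=\frac{|m|\dot p}{2h}\Big(\frac{z-h/p}{p}-\frac{z+h/(1-p)}{1-p}\Big).$$
The bracket is negative because $z$ lies strictly between the conditional means. Thus $\dot p=0$ and $\dot m=0$. It follows that $\int\ell^2=0$, so the variation vanishes.

Write $T=T_f$, which is a diffeomorphism for small $f$. The number $z^+$ is half the difference of the norms of two points of $K$. So $L$ takes values in the band $|z|<3/5$. On the closed band, $L$ is $C^2$-close to the map $(u,z)\mapsto(u,\varphi(z))$ of the ball, and $L(u,0)=(Tu,0)$. Fix $n/(n+1)<\alpha<1$ and $B>1$ with $\alpha B^3<1$. By Lemma 5 we may assume
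$$|\partial_zz^+|\le\alpha,\qquad \|DL\|\le B,\qquad \|DT^{-1}\|\le B.$$

Regard $(u_j,z_j)=L^j(u,z)$ as a function on the band. Then $|z_j|\le\alpha^j$. Since $|\partial_uz^+|\le C|z|$, we have $|Dz_{j+1}|\le\alpha|Dz_j|+C(\alpha B)^j$, and hence $|Dz_j|\le C(j+1)(\alpha B)^j$. Therefore $T^{-1}u_{j+1}-u_j$ is $O(\alpha^j)$, with derivative $O((j+1)(\alpha B)^j)$. The first and second derivatives of $T^{-j}$ are bounded by $B^j$ and $CjB^{2j}$. Consequently
$$\|T^{-j-1}u_{j+1}-T^{-j}u_j\|_{C^1}\le C(j+1)(\alpha B^3)^j.$$

So $\Psi=\lim T^{-j}u_j$ exists in $C^1$. It satisfies $\Psi(u,0)=u$ and $\Psi\circ L=T\circ\Psi$. The second identity extends $\Psi$ to all bisectors. The first makes it a submersion near $z=0$, and then $\Psi=T^{-j}\circ\Psi\circ L^j$ is a submersion everywhere. Finally,
$$|u_j-T^j\Psi(u,z)|=|u_j-\Psi(u_j,z_j)|=O(\alpha^j).$$
The updated sites are uniformly continuous functions of the bisector on the band, so the two orbits are asymptotic. □

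## 3 Blocks that move every orbit at once

Write $u=(\xi\sin r,\cos r)$ with $0<r<\pi/2$. Then
$$u+\nabla f=\Big((\sin r+f_r\cos r)\xi+\frac{\nabla_\xi f}{\sin r},\ \cos r-f_r\sin r\Big). \tag{4}$$
If $f_r>0$ and the last coordinate stays positive, a step increases $r$ by at least $\arctan f_r$.

For a small positive function $v(r)$, let $R_v$ be the time-one map of $\dot r=v(r)$. Let $F_v$ be a primitive of $\tan(R_v(r)-r)$. For $f=F_v$, the update is exactly $(\xi,r)\mapsto(\xi,R_v(r))$. The *phase function* $\Theta=\int dr/v$ therefore increases by one at each step, and $(\xi,\Theta\bmod1)\in Q$ is conserved.

Divide a compact interval $J\subset(0,\pi/2)$ into thirds $J^-,J^0,J^+$. A *block* on $J$ consists of a smooth function $v:\mathbb R\to(0,|J|/10)$ with bounded derivatives and a function $a\in C_c^\infty(N\times\operatorname{int}J^0)$, such that $f=F_v+a$ satisfies $f_r>0$ and $|\nabla f|<|J|/10$ over $J$. Normalize $\Theta(\min J)=0$.

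Every orbit from $J^-$ reaches $J^+$. Its conserved values over $J^-$ and over $J^+$ are related by a smooth *transition map* $P:Q\to Q$. The *reach* of the block is the largest distance, along any such orbit, between the entry longitude and a later longitude over $J$. Its *$k$-size* is $\|v\|_{C^k}+\|a\|_{C^k}$.

A diffeomorphism $g$ of $Q$ is *$\rho$-attainable* if, for every $J$, every $k$ and every $\delta>0$, some block on $J$ has $k$-size below $\delta$, reach below $\rho+\delta$, and transition within $\delta$ of $g$ in $C^1$.

**Proposition 7.** *If an isotopy $(g_t)_{0\le t\le1}$ of $Q$ keeps every point within $\rho$ of its initial position, then $g_1$ is $\rho$-attainable.*

The proof occupies this section.

### Concatenation

Take disjoint intervals $J_1<\dots<J_l$ inside $\operatorname{int}J^0$. Fix a smooth partition of unity on $\mathbb R$ made of functions $\chi_i$ and $\omega_i$. Here $\chi_i=1$ on $J_i$, while $\omega_i$ is supported in the gap of $J$ just before $J_i$ and equals $1$ on a subinterval. Given blocks $(v_i,a_i)$ on $J_i$ and constants $e_i>0$, put
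$$v=\sum\chi_iv_i+\sum e_i\omega_i,\qquad a=\sum a_i. \tag{5}$$

As $e_i\downarrow0$, the integral of $1/v$ over the $i$th gap increases continuously to infinity. We can therefore choose $e_1,e_2,\dots$ in turn, arbitrarily small, so that each $\Theta(\min J_i)$ is an integer. If the given blocks are small enough, (5) is a block on $J$ with transition $P_l\circ\dots\circ P_1$. Its $k$-size tends to zero with their $k$-sizes and the $e_i$. This proves the first of the following rules. The second is immediate from the definition.

**(A)** If $g_1,\dots,g_l$ are $\rho$-attainable and each product $g_i\cdots g_1$, $i<l$, moves longitudes by at most $\sigma$, then $g_l\cdots g_1$ is $(\rho+\sigma)$-attainable.

**(B)** If $g_i$ is $\rho_i$-attainable, $\rho_i\to\rho$, and $g_i$ tends to a diffeomorphism $g$ in $C^1$, then $g$ is $\rho$-attainable.

Let $\mathfrak g_\rho$ be the set of smooth vector fields $Z$ on $Q$ whose flow $e^{tZ}$ is $(\rho+|t|\|Z\|_\infty)$-attainable for all real $t$.

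**Lemma 8.** *For each $\rho\ge0$, the set $\mathfrak g_\rho$ is a Lie algebra. It is closed among smooth fields in the $C^1$ topology.*

*Proof.* Suppose that, as $t\downarrow0$, the maps $g_t$ are $(\rho+o(1))$-attainable and $g_t=e^{tZ}+o(t)$ in $C^1$. Apply the discrete Gronwall inequality to the maps and their derivatives. For fixed $t$, it shows that $(g_{t/l})^i$ approaches $e^{(it/l)Z}$ in $C^1$, uniformly in $i\le l$, as $l\to\infty$. By (A) and (B), $e^{tZ}$ is $(\rho+t\|Z\|_\infty)$-attainable.

For sums, take $g_t=e^{tZ_1}e^{tZ_2}$. For brackets, take the commutator of $e^{\sqrt tZ_1}$ and $e^{\sqrt tZ_2}$. In both cases (A) supplies the hypothesis. Changing signs treats negative times, and (B) gives closedness. □

### Slow blocks

**Lemma 9.** *The algebra $\mathfrak g_0$ contains $b(\xi)\partial_\theta$ for every $b\in C^\infty(N)$. It also contains every smooth vector field on $N$, regarded as a field on $Q$ independent of the phase.*

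*Proof.* Let $\psi=V(r)+h(\xi,r)$ be smooth, with $V'>0$, with $V'=1$ off $J^0$, with $h\in C_c^\infty(N\times\operatorname{int}J^0)$, and with $\psi_r>0$. The gradient line of $\psi$ entering $J$ at longitude $\xi$ leaves it at a longitude $G(\xi)$ after a time $\tau(\xi)$. Put $\tau_0=\int_Jdr/V'$. For small $\eta>0$ define
$$v=\eta V',\qquad a=\eta h+\tfrac14\eta^2\big(|\nabla\psi|^2-V'^2\big).$$
The quadratic term is the usual backward-error correction for a gradient step [3]. This is a block whose sizes tend to zero with $\eta$. We claim that its transition is
$$P=S_\eta\circ E_\eta,\qquad S_\eta(\xi,\theta)=\Big(G(\xi),\ \theta+\frac{\tau_0-\tau(\xi)}\eta\Big),\qquad E_\eta=\mathrm{id}+O(\eta)\ \text{in }C^1. \tag{6}$$

We have $R_v(r)-r=\eta V'+\frac12\eta^2V'V''+O(\eta^3)$. Hence, up to a constant, $f=\eta\psi+\frac14\eta^2|\nabla\psi|^2+O(\eta^3)$. These are Taylor expansions of jointly smooth functions and may be differentiated. With $Z=\nabla\psi$, both $T_f(u)$ and $e^{\eta Z}(u)$ equal
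$$\exp_u\big(\eta Z+\tfrac12\eta^2\nabla_ZZ\big)+O(\eta^3).$$

Use as coordinates the entry longitude $\Xi$ of a gradient line and the time $t$ since entry. One step is translation by $(0,\eta)$, up to $O(\eta^3)$ in $C^1$. The $O(1/\eta)$ steps of a crossing accumulate an error $O(\eta^2)$. In the coordinates $(\Xi,t/\eta\bmod1)$, the crossing is therefore a map $E_\eta=\mathrm{id}+O(\eta)$. Over $J^-$ we have $(\Xi,t/\eta)=(\xi,\Theta)$. Over $J^+$ we have $\xi=G(\Xi)$ and $\tau(\Xi)-t=\tau_0-\eta\Theta$. This proves (6). It also shows that each orbit stays within $O(\eta^2)$ of its gradient line. For fixed $V$, the estimates are uniform when $h$ is bounded in $C^\infty$ and $\psi_r$ is bounded away from zero.

*Phase shears.* Take $V'$ nonconstant, and choose $\beta\in C_c^\infty(\operatorname{int}J^0)$ with $\int\beta'/V'^2\,dr=1$. Put $h=\eta\,b(\xi)\beta(r)$. Along gradient lines $d\xi/dr=O(\eta)$. Thus $G=\mathrm{id}+O(\eta)$ and
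$$\tau(\xi)=\int_J\frac{dr}{V'+\eta\,b(\xi(r))\beta'}=\tau_0-\eta\,b(\xi)+O(\eta^2),$$
both in $C^1$. By (6), the shear $(\xi,\theta)\mapsto(\xi,\theta+b(\xi))$ is $0$-attainable for every $b$.

*Gradient fields.* Now take $\beta=1$ on a subinterval $I$, and put $h=\mu\,b\beta$ with $\mu>0$ small. Choose $V'=1$ off $I$, and so small inside $I$ that
$$\mu\int_I\frac{dr}{V'\sin^2r}=1.$$
The gradient lines satisfy
$$\frac{d\xi}{dr}=\frac{\mu\beta\,\nabla b}{(V'+\mu b\beta')\sin^2r}.$$
Across $I$ they perform the time-one flow of $\nabla b$. Off $I$, the right side is $O(\mu)$ with its $\xi$-derivatives. Hence $G=e^{\nabla b}+O(\mu)$ in $C^1$, and the reach is at most $\|\nabla b\|_\infty+O(\mu)+O(\eta^2)$.

Choose $\mu$ first and then $\eta$. Follow this block by one approximating the shear by $(\tau\circ G^{-1}-\tau_0)/\eta$. That shear is large, but it is now fixed and is $0$-attainable. By (6), the combined transition is arbitrarily close to $(G\times\mathrm{id})\circ E_\eta$. Since $b$ can be replaced by $tb$, we obtain $\nabla b\in\mathfrak g_0$.

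*All fields on $N$.* The coordinate function $\xi_i$ has Hessian $-\xi_i\,\mathrm{Id}$, so
$$[\nabla\xi_i,\nabla b]=\nabla\langle\nabla\xi_i,\nabla b\rangle+2\xi_i\nabla b.$$
By Lemma 8, $\mathfrak g_0$ contains $\xi_i\nabla b$, and hence $b\nabla\xi_i=\nabla(b\xi_i)-\xi_i\nabla b$. A tangent field with Euclidean components $Z^i$ equals $\sum_iZ^i\nabla\xi_i$. □

### Reading the phase

The maps obtained so far move the longitude without regard to the phase. A potential that detects the phase must vary within one step, so it has to be very small. We magnify its effect by contracting beforehand and expanding afterwards. This is the conjugacy device of [4, Prop. 3.7], confined here to a small ball.

**Lemma 10.** *For every $\rho>0$, the algebra $\mathfrak g_\rho$ contains all smooth vector fields on $Q$.*

*Proof.* Fix $\xi_0\in N$ and a smooth function $g(\theta)$. Take coordinates $x$ centered at $\xi_0$ such that $U'=\{|x|<2\}$ has diameter below $\rho/2$. On $U=\{|x|<1\}$, the formula
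$$w=x\exp\frac1{1-|x|^2}$$
defines a coordinate ranging over $\mathbb R^{n-2}$. The field $-w\cdot\partial_w$ equals $-x(1-|x|^2)^2/(1+|x|^4)$ in the coordinate $x$. It therefore extends to a smooth field on $N$ supported in $U'$. Its flow at time $\log(1/\lambda)$ is a map $D_\lambda$ that preserves $U$ and acts there by $w\mapsto\lambda w$. Cutting this flow into short pieces, Lemma 9 and (A) show that $D_\lambda^{\pm1}$ is $(\rho/2)$-attainable. The field $\partial_{w_1}$ is flat at $\partial U$, so it extends by zero to a smooth field $W$.

Choose $b\in C_c^\infty(U)$ with $\nabla b(\xi_0)=W(\xi_0)$. Consider the block
$$v\equiv\eta,\qquad a=\lambda\,b(\xi)\,\sin r\,(\sin r+\tan\eta\cos r)\,g(\Theta(r))\,\zeta(\Theta(r)).$$
Here $\zeta\in C_c^\infty(\mathbb R)$ satisfies $\sum_{j\in\mathbb Z}\zeta(\theta+j)=1$, and it is translated so that $a$ is supported over $\operatorname{int}J^0$. We fix a small $\eta$ and let $\lambda\to0$. The reach is $O(\lambda)$.

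By (4), the total change of longitude is $\lambda g(\theta)\nabla b+O(\lambda^2)$. The transition $P_\lambda$ is smooth in $\lambda$. It is the identity when $\lambda=0$, and also at longitudes outside $\operatorname{supp}b$. Thus
$$P_\lambda(w,\theta)=\big(w+\lambda A(w,\theta,\lambda),\ \theta+\lambda B(w,\theta,\lambda)\big),$$
where $A$ and $B$ are smooth, vanish for $w$ outside a fixed compact set, and satisfy $A(0,\theta,0)=g(\theta)(1,0,\dots,0)$. The conjugate $D_\lambda^{-1}P_\lambda D_\lambda$ is the identity off $U$. Over $U$ it is
$$(w,\theta)\longmapsto\big(w+A(\lambda w,\theta,\lambda),\ \theta+\lambda B(\lambda w,\theta,\lambda)\big). \tag{7}$$

We claim that (7) tends to $e^{gW}$ in $C^1(Q)$. This is clear for bounded $w$. Near $\partial U$, write $w=e^\ell\nu$ with $|\nu|=1$. Wherever the displacement in (7) is nonzero, $\lambda e^\ell$ is bounded. In the coordinates $(\ell,\nu,\theta)$, the displacement and its first derivatives are therefore $O(e^{-\ell})$, uniformly in $\lambda$. Since $d\ell/d|x|=O(\ell^2)$, they are $O(\ell^2e^{-\ell})$ in the coordinates $(x,\theta)$. This bound tends to zero at $\partial U$, which proves the claim.

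Concatenate three blocks. For the middle one, choose $\eta$ and then $\lambda$ as above. Then choose the outer blocks to approximate $D_\lambda$ and $D_\lambda^{-1}$. This shows that $e^{gW}$ is $\rho$-attainable. Replacing $g$ by $tg$ gives $gW\in\mathfrak g_\rho$.

By Lemmas 8 and 9, the fields $Z$ on $N$ with $gZ\in\mathfrak g_\rho$ form an ideal. It contains $W$. Bracketing $W$ with a cutoff of $\frac12w_1^2\partial_{w_1}$ gives a member equal to $w_1\partial_{w_1}$ on $|w|<1$. For $Z$ supported in $|w|<1$, with first component $Z^1$ in the coordinate $w$,
$$[\partial_{w_1},w_1Z]-[w_1\partial_{w_1},Z]=Z+Z^1\partial_{w_1}.$$
The right side ranges over all fields with such support. Since $\xi_0$ was arbitrary, a partition of unity gives $gZ\in\mathfrak g_\rho$ for every field $Z$ on $N$.

Finally, for any $b\in C^\infty(N)$,
$$\sum_i[\xi_i\partial_\theta,\ gb\nabla\xi_i]=-(n-2)\,gb\,\partial_\theta.$$
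Fourier expansion in $\theta$ shows that sums of the fields $gZ$ and $gb\,\partial_\theta$ are $C^1$-dense. Lemma 8 completes the proof. □

*Proof of Proposition 7.* By Lemma 10 and (B), every smooth field lies in $\mathfrak g_0$. Freeze the generating field of the isotopy on $l$ equal time intervals. Each resulting factor is $O(1/l)$-attainable, and the partial products converge in $C^1$, uniformly, to the corresponding maps $g_t$. Apply (A) and (B). □

## 4 A body for a family of paths

We first reduce measurable families to isotopies. Points with different phases can move independently without colliding.

**Lemma 11.** *For every family $(\gamma_q)$ as in Theorem 1 there is an isotopy $(\Phi_t)_{t\ge0}$ of $Q$ such that $\operatorname{dist}(\operatorname{pr}\Phi_t(q),\gamma_q(t))\to0$ for almost every $q$.*

*Proof.* Suppose $\Phi$ has been defined up to an integer time $i$. Put $\delta=2^{-i}$, and let $\nu$ be the image of volume under $\Phi_i$. Attach the path $\gamma_q|_{[i,i+1]}$ to the point $\Phi_i(q)$. By separability, $Q$ splits into countably many Borel sets on each of which the attached paths are within $\delta$ of one another.

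The Lebesgue density and Vitali covering theorems now give finitely many disjoint closed smooth balls $B_l$ of diameter below $\delta$, and Borel sets $G_l\subset B_l$, each contained in one set of the splitting, with $\nu(\bigcup G_l)>1-\delta$. All paths attached to $G_l$ lie within $2\delta$ of one smooth path $g_l$, which we take constant near $i+1$. Pick interior points $(\xi_l,\theta_l)\in B_l$ with distinct phases. Choose $h\in(0,1/2)$ so that each $g_l$ varies by less than $\delta$ on $[i,i+2h]$.

Let $\tilde g_l$ be a smooth path equal to $\xi_l$ on $[i,i+h]$ and to $g_l$ on $[i+2h,i+1]$. In between, keep it within $\operatorname{dist}(\xi_l,g_l(i))+2\delta$ of $g_l(i)$. Lift it to a smooth path of rotations $O_l(t)$, equal to the identity on $[i,i+h]$, with $O_l(t)\xi_l=\tilde g_l(t)$. Take bump functions $\zeta_l(\theta)$ with disjoint supports and $\zeta_l(\theta_l)=1$. The field
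$$\sum_l\zeta_l(\theta)\,O_l'(t)O_l(t)^{-1}\xi$$
carries each chosen point along $(\tilde g_l(t),\theta_l)$. All points in some neighborhood $V_l$ of that point stay within $\delta$ of its trajectory.

During $[i,i+h]$, contract each $B_l$ into $V_l$. Use an isotopy that is stationary near both endpoints and is supported in slightly larger disjoint balls of diameter below $\delta$. During $[i+h,i+1]$, use the displayed field.

If $\Phi_i(q)\in\bigcup G_l$, the tracking error of $q$ at time $i+1$ is at most $3\delta$. Throughout $[i,i+1]$, it exceeds the error at time $i$ by at most $9\delta$. By Borel–Cantelli, almost every $q$ has this property for all large $i$. □

*Proof of Theorem 1.* By Lemma 11, it suffices to treat the paths of an isotopy $\Phi$ and obtain $E=\varnothing$. Choose $0=t_0<t_1<\cdots\to\infty$ such that
$$\sigma_i=\sup\big\{\operatorname{dist}(\Phi_tq,\Phi_{t_{i-1}}q):q\in Q,\ t_{i-1}\le t\le t_i\big\}\longrightarrow0.$$
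Fix disjoint compact intervals $J_1<J_2<\cdots$ in $(5/4,\pi/2)$ tending to $\pi/2$.

*The blocks.* We choose blocks $(v_i,a_i)$ on $J_i$ inductively. Write $P_i$ for their transitions, and put $\Pi_i=P_i\cdots P_1$ and $\Pi_0=\mathrm{id}$. The induction hypothesis is that $\Phi_{t_{i-1}}\Pi_{i-1}^{-1}$ is so $C^1$-close to the identity that geodesic interpolation gives an isotopy moving points by at most $2^{-i}$.

Proposition 7 then makes $\Phi_{t_i}\Pi_{i-1}^{-1}$ a $(\sigma_i+2^{-i})$-attainable map. Choose a block of reach at most $\sigma_i+2^{1-i}$, with transition close enough to this map to be a diffeomorphism and to restore the hypothesis. Any prescribed size of this block can be as small as we wish.

*The potential.* Take a locally finite partition of unity on $[0,\pi/2)$ by compactly supported functions as in (5). Include one further member $\chi_0$, equal to $1$ on $[0,1]$ and supported in $[0,5/4)$. Put
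$$v=\kappa r\chi_0+\sum_{i\ge1}(\chi_iv_i+e_i\omega_i),\qquad f=F_v+\sum_{i\ge1}a_i,\qquad \Theta(r)=\int_{1/2}^r\frac{d\rho}{v(\rho)}.$$
Require the $i$th summands to have $C^{k+i}$ norm below $2^{-i}\delta$, with $k$ and $\delta$ specified below. Then $v$ and $\sum a_i$ extend smoothly by zero to $r\ge\pi/2$. Normalize $F_v(\pi/2)=0$. The function $f$ is flat at the equator. Near the pole $F_v'=\tan((e^\kappa-1)r)$, so $f$ is smooth there too. Extend it evenly to the sphere.

Choose $k$ large, and $\kappa,\delta$ small, in terms of $n,M,\varepsilon$ only. Lemma 4 then gives a body with the required properties, and Lemma 6 applies to it. The map $T_f$ is a diffeomorphism fixing the poles and each equatorial point, so it preserves each hemisphere. We have $f_r>0$ for $0<r<\pi/2$. Since $\Theta=\kappa^{-1}\log2r$ for $r\le1$, the seed of $q$ has conserved value $q$.

*The clock.* Choose the $e_i$ successively, so that each $\Theta(\min J_i)$ is an integer. Put $j_1=0$. For $i\ge2$, before choosing $e_i$, take an index $j_i>j_{i-1}$ by which every seed orbit has reached $J_{i-1}^+$. Such an index exists by compactness and depends only on earlier choices. Then make $e_i$ so small that
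$$\Theta(\min J_i)>\Theta(\max J_{i-1})+j_i.$$
At step $j_i$, every seed orbit has completed its first $i-1$ transitions and has not entered $J_i$.

Put $s_j=t_{i-1}$ for $j_i\le j<j_{i+1}$. For these $j$, the longitude of the orbit of the seed of $q$ is within $\sigma_i+2^{1-i}$ of $\operatorname{pr}\Pi_{i-1}(q)$. It is therefore within $2\sigma_i+3\cdot2^{-i}$ of $\operatorname{pr}\Phi_t(q)$ for all $t\in[t_{i-1},t_i]$. Also $r\to\pi/2$ along the orbit, and $f$ and $\nabla f$ vanish at the equator. Formula (2) gives (1) for every seed.

*Other starts.* On the open northern hemisphere without its pole, $T_f$ strictly increases $r$. By compactness, every two-sided orbit there runs from the pole to the equator. It meets the belt of seed axes exactly once. Recording the corresponding $q$ defines a local diffeomorphism to $Q$, which we extend evenly to the southern hemisphere.

Let $\Lambda$ be its composite with the map $\Psi$ of Lemma 6. The domain $\Omega$ omits only the preimage of the poles and the equator. This preimage is closed and null, because $\Psi$ is a $C^1$ submersion. The orbit of $Y\in\Omega$ is asymptotic to that of the seed of $\Lambda(Y)$ after a fixed shift of index. Successive steps tend to zero, so the shift does not affect (1). This proves (b) and (c).

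*Optimality.* The pair $\pm\rho u$ has error $\mathbb E|X|^2+\rho^2-2\rho ce^{f(u)}$, and $f<0$ off the equator. Thus the best antipodal pairs are the $[w]$, with error $\mathbb E|X|^2-c^2$.

A pair that does not split $K$ has error at least $\mathbb E|X|^2$. Any other pair has an ordinary orbit with nonincreasing error and $z_j\to0$, so it cannot improve on the best antipodal pairs. A minimizer is fixed by the update. It therefore has $z=0$ and is antipodal. The equal-mass error is at least the ordinary error, with equality at antipodal pairs. This proves (a). □

*Proof of Corollary 2.* (i) Partition $Q$ into Borel sets $Q_i$, each of positive measure in every nonempty open set. One can do this by choosing disjoint fat Cantor sets, one for each index and each member of a countable base. Put $\gamma_q\equiv w_i$ on $Q_i$. Since $\Omega$ is dense and $\Lambda$ is locally a coordinate projection, $\Lambda^{-1}(Q_i\setminus E)$ has positive measure in every nonempty open set of starts.

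(ii) Every Borel probability on a Polish space is the image of volume on $Q$ under a Borel map. Use such a map as the family of paths.

(iii) Take $\gamma_{(\xi,\theta)}(t)=(\cos\theta t,\sin\theta t,0,\dots,0)$ for $0\le\theta<1$. Almost every two starts receive different phases. Their paths are then parallel at arbitrarily late times and perpendicular at arbitrarily late times. Both orbits use the same clock.

(iv) By the Hahn–Sierpiński theorem [8, Sec. 23], every $F_{\sigma\delta}$ subset of a Polish space is the convergence set of a sequence of continuous real functions. Apply this to $D\setminus A$, and interpolate the sequence linearly to a function $g(t,x)$. By continuity in $t$, the function $\sin g(t,x)$ converges exactly when $x\notin A$.

Identify $D$ with the unit ball of $\mathbb R^{n-2}$. Take a smooth bounded $G(t,x)$ with $G(0,\cdot)=0$ and $G-\sin g\to0$ uniformly on $D$. Choose a product chart of $Q$ with range $\mathbb R\times\mathbb R^{n-2}$, whose first coordinate is a coordinate of $N$. By the disc theorem, an isotopy of $Q$ brings each $x\in D$ to $(0,x)$. Continue with a cutoff of the field $\partial_tG\,\partial_1$, which moves this point along $(G(t,x),x)$. Its longitude converges exactly when $x\notin A$. Apply Theorem 1(c).

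(v) The sequences $(S_i)$ of skew $(n-1)\times(n-1)$ matrices of operator norm at most $\pi$ form a Peano continuum. By the Hahn–Mazurkiewicz theorem, they can all be listed by a continuous map $\theta\mapsto(S_i(\theta))$ on $\mathbb R/\mathbb Z$. Solve $\partial_tO=S_i(\theta)O$ on $[i,i+1]$, with $O(0,\theta)=I$. Approximate $O$ by a smooth rotation-valued map $\tilde O$ with the same initial value and with error tending uniformly to zero. Apply Theorem 1(c) to $\Phi_t(\xi,\theta)=(\tilde O(t,\theta)\xi,\theta)$.

Every path that traverses one minimizing geodesic segment per unit time, at constant speed on each, is then followed by some orbit. A nonempty compact connected set of optimal pairs is the cluster set of a sequence whose steps tend to zero. Lift that sequence to $N$, keeping the steps small, and join consecutive terms by geodesics. □

## 5 The threshold and the exceptional set

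*Proof of Theorem 3.* Every iterate is a continuous function of the start. By the Cauchy criterion, the nonconvergent starts form the set
$$\bigcup_{k}\ \bigcap_{i}\ \bigcup_{j,j'\ge i}\{d_H(Y_j,Y_{j'})>1/k\}.$$
This proves (a).

For (b), take open neighborhoods of the two limit pairs with disjoint closures. For each $i$, the starts that visit a given one of these neighborhoods after step $i$ form an open set that is dense in $U$. A residual set of starts in $U$ therefore visits both infinitely often.

For (c), it suffices to treat the ordinary rule, since an equal-mass orbit is antipodal after one step. Let $(u_j,z_j)$ be the bisector of $Y_j$. By (3), for $j\ge1$ both sites lie on $\mathbb Ru_j$. Let $V_j$ be the mass-weighted sum of the squared norms of the two cell centroids. Then $\mathbb E|X|^2-V_j$ is the error of the $j$th partition with its own centroids, so $V_j\ge V_0>0$.

Moving the sites to the centroids lowers the error by the mass-weighted sum of the squared displacements. For $j\ge1$ this is at least $V_0\sin^2\angle(u_j,u_{j+1})$. Since $u_j\cdot u_{j+1}>0$, these angles tend to zero. Lemma 5 gives
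$$|z_{j+1}|\le\frac{2|z_j|}{3\,u_j\cdot u_{j+1}},$$
so $\sum|z_j|<\infty$.

Lift the axes to real angles $\vartheta_j$ whose increments tend to zero. We have $|m(u,z)-m(u,0)|\le C|z|$, and $u\cdot m(u,0)$ is bounded below by a positive constant. Hence
$$\vartheta_{j+1}-\vartheta_j=g(\vartheta_j)+d_j,\qquad \sum|d_j|<\infty,$$
where the continuous periodic function $g$ is the signed angle from $u$ to $m(u,0)$.

Suppose $\vartheta_j$ has no finite limit. Its increments tend to zero, so its cluster points modulo $2\pi$ include an open interval $I$. The recurrence gives $g=0$ on $I$. The sequence visits the middle third of $I$, modulo $2\pi$, at a time after which the remaining sum of the $|d_j|$ is below $|I|/3$. From then on it stays in that interval and has summable increments. This is a contradiction. Thus the bisectors converge, and so do the sites. □

## Verification and use of artificial intelligence

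This paper was written by an AI system. The proofs use no computation. They have not been formalized or independently reviewed.
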